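\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Note on a 2EXPTIME-hardness Framework and\\ Xiangqi with a Conditional No-Repeat Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiangqi (Chinese Chess) forbids perpetual check and perpetual chase.
We study $n\times n$ Xiangqi under a strict form of this ban: the offender loses at the first repetition of a position, other repetitions do not end the game, and there is no move limit.
We introduce a 2EXPTIME-hardness framework in which the history of the play serves as a rewritable memory.
We realize the framework in Xiangqi with $3\times3$ palaces.
This proves that, under the stated rule, deciding whether a player has a forced win from an arbitrary position is 2EXPTIME-complete.
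If only perpetual check is banned, the problem is in EXPTIME.
\end{abstract}

\section{Introduction}

The complexity of a board game is usually studied either with repetition ignored or with all repetition forbidden.
The rules of Xiangqi lie in between.
A player who repeats a position by checking on every move, or by chasing the same piece on every move, must vary or lose, while other repetitions are no offence.
So whether an old position may be revisited depends on what both players have done since.

Zhang \cite{zhang} used a hardness framework to prove Xiangqi EXPTIME-complete, without modelling this rule.
That note ends with Robson's formula games \cite{robson}, which no-repeat rules make EXPSPACE-complete or even 2EXPTIME-complete, and with the difficulty of simulating such rules by polynomially many gadgets.
We give a framework for the larger of these classes and realize it in Xiangqi.

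We prove that Xiangqi is 2EXPTIME-complete under the following conventions.
Repetitions are classified as perpetual check, perpetual chase or neither, following the World Xiangqi Rules \cite{wxf,tan}.
An offence loses at the first repetition, although tournaments tolerate a few repetitions.
A repetition for which neither side is to blame does not end the game, although referees and programs may declare a draw.
There is no move limit, and the given position need not be reachable from an initial setup.
By the time hierarchy theorem, this game is not in EXPTIME.
We know of no earlier 2EXPTIME-completeness result for a classic board game of perfect information.

In our reduction Black checks on almost every move, and Red chases one black cannon on almost every move.
Positions seen during the current run of checks are dangerous for Black, and positions seen during the current run of chases are dangerous for Red.
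Each run can store exponentially many bits.
The players interrupt their runs alternately, so one memory is erased while the other keeps the data.

Section 2 reviews previous work, Section 3 describes the framework, Section 4 realizes it in Xiangqi, and Section 5 concludes.

\section{Previous Work}

In 1979, Stockmeyer and Chandra \cite{sc} introduced EXPTIME-complete formula games.
In 1981, Fraenkel and Lichtenstein \cite{chess} used them to prove Chess EXPTIME-complete.
In 1984, Robson \cite{checkers} did the same for Checkers.
From this line of work we take the idea of enforcing a formula by letting the opponent start a quick win whenever it is violated.

Also in 1984, Robson \cite{robson} showed that forbidding all repetition makes several such games EXPSPACE-complete, and that a conditional ban makes a formula game 2EXPTIME-complete.
The idea of using the history as memory is due to that paper, although we do not use its theorems.
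In 2014, Aminof and Rubin \cite{fcg} studied games on explicit graphs that stop at the first repetition.
Our games continue after most repetitions.

In 2018, Demaine, Hendrickson and Lynch \cite{dhl} proved EXPTIME-completeness for two-player motion planning through gadgets.
In 2019, Zhang \cite{zhang} gave an EXPTIME-hardness framework and applied it to Xiangqi and Janggi.
In 2024, Tan and Watkinson Medina \cite{tan} turned the repetition rules of Xiangqi into an algorithm, whose three violation levels we adopt.
In 2026, Li, Zhang and Yang \cite{lzy} proved that winning Xiangqi by consecutive checks is NP-hard.

\section{2EXPTIME-hardness Framework}

\subsection{The Framework Game}

An instance has an integer $k$ in unary, a set of \emph{symbols}, each owned by Red or Black, and a set of \emph{rules}.
Put $N=2^k$.
The vertices are the pairs $(q,j)$, where $q$ is a symbol and $j\in\mathbb Z_N$.
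A rule $(q,q',\varepsilon)$ with $\varepsilon\in\{-1,0,1\}$ gives edges from $(q,j)$ to $(q',j+\varepsilon)$.
A rule of a Black symbol may have one of the guards $j=0$, $j\ne0$, $j=N-1$, $j\ne N-1$.
A Red symbol has exactly two rules, both unguarded.
Some rules are \emph{reset} rules, and some Black symbols are \emph{pause} symbols.

A token starts at a given Red vertex, and the owner of the current vertex moves it along an edge.
Black may declare a \emph{pause} at a pause vertex before leaving it.
When the token arrives at a vertex visited before, consider the play since it last left that vertex.
\begin{itemize}
\item If this part contains no pause, Black loses.
\item If it contains a pause and no reset edge, Black wins.
\item Otherwise the game continues.
\end{itemize}
Black also loses if he has no edge to take. An infinite play is a draw.
In Xiangqi, a pause will interrupt Black's checks and a reset will interrupt Red's chase.

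An instance is \emph{positive} if Black can force a win that ends at a Red vertex.
It is \emph{negative} if Red can prevent Black from winning.

\subsection{Hardness of the Framework}

Every language in 2EXPTIME is accepted by an alternating Turing machine in exponential space \cite{cks}.
Let the machine work on a cyclic tape of $N$ cells and begin by writing its input.
In polynomial time we obtain $k$, an alphabet $\Gamma$ with some accepting letters, four maps $f_\delta:\Gamma^3\to\Gamma$ for $\delta\in\{0,1\}^2$, and a configuration $C_0:\mathbb Z_N\to\Gamma$ that is constant outside cell $0$.
At each time Black chooses $\delta_1$, then Red chooses $\delta_2$, and
\[
C_{t+1}(j)=f_\delta\bigl(C_t(j-1),C_t(j),C_t(j+1)\bigr).
\]
The input is accepted if and only if Black can force an accepting letter to appear.
Otherwise Red can avoid such letters forever.
A \emph{fact} is a pair $\varphi=(j,\gamma)$, and it is true at time $t$ if $C_t(j)=\gamma$.
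We order facts lexicographically.

\textbf{Memory gadget.}
A \emph{cell} is a Red vertex $v$ with two edges.
One leads to a private Black vertex, the \emph{exit} of $v$.
The other leads to a pause vertex $v^?$, the \emph{test} of $v$, whose only edge returns to $v$.
A cell is \emph{marked} if it has been visited since the last reset edge, or since the start if there has been none.

\begin{lemma}\label{test}
Suppose the token reaches $v^?$ for the first time.
If $v$ is marked, Black can win at $v$.
Otherwise Red can make Black lose.
\end{lemma}
\begin{proof}
If $v$ is marked, Black pauses and moves to $v$.
If not, the move to $v$ does not win.
Should the game continue, Red returns to $v^?$, and there has been no pause since the token left it.
\end{proof}

\textbf{Array gadget.}
For $i\in\{0,1\}$, array $i$ has two cells $v(i,\varphi,0)$ and $v(i,\varphi,1)$ for every fact $\varphi$.
The exit of each cell leads to both cells of the next fact.
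The exits for the last fact lead to two Red vertices $E_i$ and $F_i$.
A passage through the array is a \emph{sweep}.

\textbf{Round gadget.}
The start vertex is a cell $\mu_*$, whose exit leads to the first two cells of array $0$.

At $E_i$, Red either enters the dispute gadget or takes a reset edge.
These are the only reset edges.
After the reset edge, Black chooses $\delta_1$, Red chooses $\delta_2$, and the token reaches a cell $\mu(i,\delta)$.
Its exit leads back to the first two cells of array $i$.

At $F_i$, Red either makes Black choose one of the four tests $\mu(i,\delta)^?$, or moves to a pause vertex $G_i$.
From $G_i$, Black may move to either of the first two cells of array $1-i$.
Alternatively he may select a fact $\varphi$ with an accepting letter and go to $v(i,\varphi,0)^?$.

\textbf{Dispute gadget.}
Red selects a fact $\varphi=(j,\gamma)$.
Black selects one of the following sets of cells:
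\begin{enumerate}
\item $\{v(i,\varphi,0)\}$;
\item $\{\mu_*\}$, allowed if $C_0(j)=\gamma$;
\item $\mu(1-i,\delta)$ together with the cells $v(1-i,(j+r,\gamma_r),0)$ for $r=-1,0,1$, allowed if $f_\delta(\gamma_{-1},\gamma_0,\gamma_1)=\gamma$.
\end{enumerate}
Red selects a cell of this set, and the token goes to its test.

A fact is selected by walking through all facts in order and stopping at one of them, at the latest at the last one.
Vertices not tied to a fact have $j=0$, and are reached by counting down.
Guards are evaluated at Black vertices with a single available edge.
So all selections use acyclic sets of private vertices, and the instance has polynomially many symbols and rules.

\begin{proposition}\label{framework}
For every language in 2EXPTIME there is a polynomial-time map that sends members to positive instances and non-members to negative instances.
\end{proposition}
\begin{proof}
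Round $t$ uses array $i=t\bmod 2$.
Its intended course is a first sweep, $E_i$, the reset, $\mu(i,\delta)$, a second sweep, $F_i$, and $G_i$.
Black \emph{asserts} $\varphi$ if his first sweep visits $v(i,\varphi,1)$.

Suppose the input is accepted.
Black chooses $\delta_1$ by a winning strategy and asserts exactly the facts true at time $t$.
In the second sweep he visits the other cell of each pair, and he pauses at $G_i$.
No vertex occurs twice in a round or in two consecutive rounds, and a full round contains a reset and a pause.
So the game continues until a test is entered.

If Red moves from a cell to its test, that cell is marked.
At $F_i$ the cell $\mu(i,\delta)$ is marked.
In a dispute Black uses set 1 for a false fact.
For a true fact he uses set 2 if $t=0$ and set 3 otherwise.
All cells of the chosen set are marked.
When an accepting fact $\varphi$ is true, he goes from $G_i$ to the test of the marked cell $v(i,\varphi,0)$.
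In every case he wins at a Red vertex by Lemma \ref{test}.

Suppose the input is rejected.
Red chooses $\delta_2$ so as to avoid accepting letters.
She moves from a cell to its test only as in Lemma \ref{test}.
We show by induction that Black loses unless each round takes its intended course and all asserted facts are true.

If the first sweep ends at $F_i$, no cell $\mu(i,\delta)$ is marked, and Red demands a test.
If it ends at $E_i$ and asserts a false fact, Red disputes that fact.
The cell of set 1 is unmarked.
If all cells of set 2 or set 3 were marked, the fact would be true, by the definition of $C_0$ or by induction.
So Red can select an unmarked cell.

Otherwise Red takes the reset edge.
There has been no pause since the first sweep began, so Black loses if he revisits one of its cells or $E_i$.
Hence the second sweep is complementary to the first and ends at $F_i$.
Red moves to $G_i$.
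There $v(i,\varphi,0)$ is marked only for asserted facts, and none of them is accepting.
Finally, in this play no vertex is visited twice without a reset in between, except for returns to a test, which Black loses.
So Black never wins.
\end{proof}

\section{Complexity of Xiangqi}

The board is $n\times n$, with the river in the middle and two $3\times3$ palaces.
Each side has one general and any number of other pieces, which move as usual.
A position consists of the placement and the side to move, and the input position has no history.
A player with no legal move loses, and an infinite play is a draw.

A move \emph{chases} an enemy piece $B$ if all of the following hold.
\begin{itemize}
\item The move is not a check, and $B$ is not a soldier on its own side of the river.
\item Before the move $B$ was not attacked. After it, a piece $A$ other than a general or soldier threatens to capture $B$ legally.
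\item No legal recapture would follow, or $B$ is a rook and $A$ is a horse or cannon.
\item If $A$ and $B$ are of the same kind, $B$ cannot legally capture $A$.
\end{itemize}

\textbf{Conditional no-repeat rule.}
When a position recurs, consider the \emph{segment} of play since its last occurrence.
A player has level 2 if all his moves in the segment are checks, level 1 if they all chase the same piece, and level 0 otherwise.
If the levels differ, the player with the higher level loses.
Otherwise play continues.

We ask whether Black has a forced win; the question for Red is symmetric.
A Black move is \emph{quiet} if it is not a check.

\subsection{Encoding the Framework by Bits}

We first turn a framework instance into a walk that flips one bit at a time.

\textbf{Stations.}
We build a triangle-free graph of \emph{stations}.
Every symbol has a \emph{hub} station.
For every Red symbol $q$, and for every rule of a Black symbol $q$, we attach to the hub of $q$ an \emph{entry} station followed by a \emph{fork} station.
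A left and a right \emph{arm} leave the fork.
For a Red symbol they carry its two rules, and for a Black rule both carry that rule.
An arm carrying $(q,q',\varepsilon)$ is a path with $3k$ counter stations, then three reset stations if the rule is a reset rule, then a \emph{lock} station and a final station.
The final station is adjacent to the hub of $q'$.

The bits are $\pi_s$ for every station $s$, three $k$-bit registers $X,Y,Z$, and four bits $L,R,z,h$.
Station $s$ is \emph{active} if $\pi_s=1$.
Every station has the condition
\[
X=Y=Z,\qquad L=R,\qquad z=0,\qquad h=0,
\]
with the following changes.
\begin{itemize}
\item A non-pause hub has $L\ge R$ in place of $L=R$, and leaves $h$ free.
\item An entry station adds the guard of its rule, applied to $X$. A fork leaves $L$ and $R$ free.
\item On a left arm, $L=R$ is replaced by $L=1$ at the counter and reset stations, and by $L\ge R$ at the lock. On a right arm, exchange $L$ and $R$.
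\item The three reset stations have $z$ free, $z=1$, and $z$ free, in this order.
\item The counter stations are indexed by $(W,i)$, for $W=X,Y,Z$ in turn and $i=1,\dots,k$.
In place of $X=Y=Z$, they require the following for some $j$.
The registers before $W$ equal $j+\varepsilon$ and those after $W$ equal $j$.
The bits of $W$ before the $i$th agree with $j+\varepsilon$, those after it agree with $j$, and the $i$th agrees with at least one of the two.
\end{itemize}

A \emph{state} is an assignment to all bits.
It is \emph{legal} if the active stations are one station or two adjacent ones, and their conditions hold.
Legality is expressed by a CNF of polynomial size without extra variables.
Indeed, one clause says that some station is active, further clauses exclude non-adjacent pairs, and every clause in the condition of $s$ receives the extra literal $\pi_s=0$.
Each bit of $j\pm1$ is the exclusive or of a bit of $j$ with a conjunction of literals, so the counter conditions have short CNFs.

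A legal state is a \emph{trap} if $L=R=1$, or if a non-pause hub is the only active station and $L=1$ or $h=1$.
The \emph{state graph} consists of the other legal states, two being adjacent if they differ in one bit.

At a counter station, each of the two registers other than $W$ determines $j$, so no single flip changes $j$.
For fixed $j$, and apart from traps, a station admits one assignment to $X,Y,Z,L,R,z,h$ or two that differ in one bit.
The exceptions are a fork, which admits three, and an entry with a false guard, which admits none.
Consecutive stations share only one such assignment.
So the state graph has the following shape.

Each framework vertex $(q,j)$ has one \emph{hub state}, in which only the hub of $q$ is active, $X=Y=Z=j$, and $L=R=z=h=0$.
For each entry station whose guard holds, a \emph{stem} of four flips leads from the hub state to a \emph{centre}.
There, flipping $L$ enters the left arm and flipping $R$ enters the right arm.
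An arm is a path to the hub state at the end of its framework edge.
It flips $z$ only if the edge is a reset edge, and then twice.
It flips $L$ or $R$ back at the lock.
We call the part between this flip and the next hub state its \emph{tail}.

\subsection{Gadgets of Xiangqi}

We write $(a,y)$ for the point on file $a$ and row $y$.
Red is at the bottom, and the palaces are on files $-2,-1,0$.
As in \cite{zhang}, a piece is denoted by its colour and its kind: general, rook, cannon, horse, elephant or soldier.
For example, BE is a black elephant.
Points not mentioned are empty.

\begin{figure}[ht]
\begin{verbatim}
        -4  -3  -2  -1   0   1   2   3   4   5
  n      .  BE  BG  BS  BC  RC   .   .   .   .
  n-1   BS   .  BE  BS   .   .   .   .   .   .
  n-2   BS   .   .  BS   .   .   .   .   .   .
  n-3   BS   .   .  BS   .   .   .   .   .   .
  n-4   BS   .   .  BS   .   .   .   .   .   .
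  n-5    .   .  BS   .   .   .   .   .   .   .

  11,12  .   .  RS   .   .   .   .   .   .   .
  10     .  RH  RC  RS   .   .   .   .   .   .
  9     RS  RR  RS   .   .   .   .   .   .   .
  7,8    .   .   .   .   .   .   .   .   .   .
  5,6   RS  RS  RS  RS   .  RS  RS  RS  RS  RS
  4      .   .   .  RS   .  RS  RS   .  BC   .
  3      .   .  RS  RS  RG  RS   .   .  BS  BS
  2      .   .  BC  RS   .  RS   .   .   .  BC
  1      .   .   .  RS  RC  RS   .   .   .   .
\end{verbatim}
\caption{Palace gadgets. The soldiers of rows 5 and 6 extend to both sides of the board.}
\label{palace}
\end{figure}

\textbf{Palace gadgets.}
Figure \ref{palace} shows both ends of the board.
Let $x$ be the BC at $(0,n)$.
It is pinned by the RC at $(1,n)$.
We call file $0$ the \emph{check file}.
The \emph{word} of a position lists the pieces strictly between RG and $x$, from the bottom up.
Red is in check from $x$ exactly when the word has length one.
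Red attacks $x$ if the word is empty, by the RC at $(0,1)$, or if the last piece but one of the word is an RC.
Capturing $x$ is checkmate, and $x$ cannot capture its attacker.
So a move that creates such an attack chases $x$.

We call the RC at $(-2,10)$ the \emph{runner} and the BS at $(-2,n-5)$ the \emph{target}.

\textbf{Elephant gadgets.}
A \emph{two-home gadget} at an even row $y$ has BS's at $(-1,y\pm1)$ and $(1,y\pm3)$.
Its BE has the \emph{homes} $(2,y-2)$ and $(2,y+2)$, which mean $0$ and $1$.
It passes between them through the point $(0,y)$.
A \emph{one-home gadget} has a further BS at $(1,y+1)$, and only the lower home.
Every bit has an elephant with two homes, named after the bit.
There are also five one-home elephants $d,e,w,b,m$.

The following gadgets are placed along the check file from the bottom up, with at least ten rows between them.
They lie in Black's half, at least twenty rows from the river and from row $n$.
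Each has its own row parameter.

\textbf{Low cannon gadget.}
Take a one-home gadget for $d$ and add a BS at $(2,y-1)$.
An RC $P$ stands at $(1,y-1)$, which is its only \emph{stop} off the check file.
So $d$ can enter the check file only when $P$ has left its stop.

\begin{figure}[ht]
\begin{verbatim}
                 -2  -1   0   1   2
          u+4     .  BS   .   .   .
          u+3    L1   .   .   .   .
          u+2     .   .   .  BS   .
          u+1     .   .   *   .  R0
          u      BS   v   .   v  BS
          u-1    L0   .   *   .   .
          u-2     .  BS   .   .   .
          u-3     .   .   .   .  R1
          u-4     .   .   .  BS   .
\end{verbatim}
\caption{Gate gadget, with $u$ odd. L0, L1, R0 and R1 are homes, and v marks the stops of $V$.}
\label{gate}
\end{figure}

\textbf{Gate gadget.}
In Figure \ref{gate}, elephant $L$ passes through $(0,u+1)$ and elephant $R$ through $(0,u-1)$.
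An RC $V$ has two stops.
On the left stop it blocks $L$ from leaving or reaching home $0$.
On the right stop it does the same to $R$.
From the check file $L$ can also reach $(2,u-1)$, unless $V$ is on the right stop.
Likewise $R$ can reach $(-2,u+1)$, unless $V$ is on the left stop.

\textbf{Plug gadget.}
Take the mirror image in file $0$ of a one-home gadget for $e$.
Put a BH $g$ at $(-1,y-1)$, BS's at $(-1,y)$ and $(-1,y-2)$, and a BH $g'$ at $(-5,y-1)$.
Then $e$ can enter the check file only after $g$ has moved.
Both horses can jump to $(-3,y)$.

\textbf{Reset gadget.}
Take the mirror image of a two-home gadget for $z$.
Add an RC $Q$ at $(-2,y-7)$, and BS's at $(-2,y-5)$, $(-1,y-7)$ and $(-4,y-7)$.
Only a soldier and $z$ stand between $Q$ and the target.
So $Q$ attacks the target while $z$ is on the check file.

\textbf{Auxiliary gadgets.}
Next come one-home gadgets for $w$ and then for $b$.

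\textbf{Pause gadget.}
Take a two-home gadget for $h$ at row $y$ and a one-home gadget for $m$ at row $y+10$.
An RC $U$ has a \emph{near} stop $(1,y+1)$ and a \emph{far} stop $(2,y+1)$.
On the near stop it keeps $h$ from reaching home $1$.
Put an RS, the \emph{bait}, at $(2,y-1)$, and a BC at $(2,y+11)$.
The bait is unprotected.
When $h=0$, the BC attacks it if and only if exactly one of the far stop and the home of $m$ is occupied.

\textbf{Bit gadgets.}
Last come two-home gadgets for all remaining bits.

The cannons $P,V,U$ enter the check file along their rows.
The order on that file is
\[
P<d<R<V<L<e<z<w<b<h<U<m<\text{remaining bits}.
\]

\textbf{Clause gadgets.}
In a position, we call the literal $v=0$, $v=1$, ``$m$ home'' or ``$w$ home'' \emph{true} if the row of the corresponding home has a piece on one of the files $-2,\dots,2$.
This is the obvious meaning, with one exception: $L$ on the check file makes $R=0$ true, and $R$ on the check file makes $L=0$ true.
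We use the following clauses.
\begin{itemize}
\item[(C1)] The clauses of the legality CNF.
\item[(C2)] $v=0\ \vee\ v=1$, for every bit $v$.
\item[(C3)] $m\text{ home}\ \vee\ \pi_s=0$, for every station $s$ that is not a pause hub.
\item[(C4)] $w\text{ home}\vee L=1\vee h=1$, and $w\text{ home}\vee R=1\vee\bigvee_s\pi_s=1$, where $s$ ranges over the non-pause hubs.
\end{itemize}
In a legal state, (C3) lets $m$ leave home only at a pause hub, and (C4) lets $w$ leave home exactly in a trap.

Each clause gets a \emph{clause file} and some black \emph{interposers}.
First consider all clauses except (C2) for $L$ and $R$.
They get the files $-10,-15,-20,\dots$.
Take a literal of the clause on file $a$, and let its home be on row $y\pm2$, where its elephant passes through $(0,y)$.
We put a BH at $(a-2,y\pm3)$.
It can land on file $a$ in the row of that home, or in the empty row $y\pm4$.
The literals $L=0$ and $R=0$ are treated differently.
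Here they occur only in the pairs $L=0\vee R=1$ and $R=0\vee L=1$.
Each pair is served by a single BH, at $(a-2,u-2)$ and $(a-2,u+2)$ respectively.

Let $a$ be the next file in the sequence.
Clause (C2) for $L$ gets file $a$ and a BE at $(a-2,u+1)$.
Clause (C2) for $R$ gets file $a-1$ and a BE at $(a-3,u-1)$.
These two elephants are to the left of all clause files.

Thus a clause file can be reached only by its own interposers, and their landing rows are distinct.
These rows are the rows of its literals, together with some rows that stay empty.
Every file $a\le-5$ that is not a clause file gets a BS at $(a,n-1)$.

Fill files $3$ and $4$ with RH's, from five rows below the low cannon gadget to five rows above the last bit gadget.
On every landing row, replace the horse on file $4$ by an RC, a \emph{tester}.
It can capture an interposer that lands on its row exactly when no piece stands between the interposer and file $3$.

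Red has three kinds of \emph{claims}, and Black has an \emph{answer} to each.
\begin{itemize}
\item Red moves the RH from $(-3,10)$, opening the rook's file and the runner's row. Black moves $g$ onto file $-3$.
\item The rook captures $g$. Black recaptures with $g'$.
\item The runner moves to an empty clause file. Black interposes on the row of a true literal, if there is one.
\end{itemize}

In the initial position the bits form the hub state of the start vertex, the word is empty, $V$ is on the left stop, $U$ is on the near stop, and Black is to move.
A board of polynomial size holds all the gadgets.

\subsection{Improper Moves}

A position is \emph{regular} if it differs from the initial one only as follows.
The cannons $P,V,U$ are on stops or have entered the check file.
The named elephants are on homes or have entered the check file.
Some claims may have been made and answered, and the literals used in the answers are still true.

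Red has four \emph{mating moves}: a cannon captures $x$, $Q$ captures the target, the rook captures on $(-3,n)$, or a cannon reaches row $n$ along a clause file.

\begin{lemma}\label{defence}
In a regular position, or while claims are being played out, Black can meet the threat of a mating move only by checking, by capturing the threatening piece, or by changing the number of pieces on its line.
He can check only by making the word have length one.
Only the named elephants can enter the check file, and Black cannot capture $Q$ or a cannon on the check file.
\end{lemma}
\begin{proof}
BG and its three neighbours have no move, and one preparatory move does not free them.
The cannon $x$ is pinned.
The other black pieces near the top are soldiers that move only down their files.
The remaining black pieces are too far away or shut in.
So no preparatory move lets Black answer the check given by a mating move.

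The three BC's at the bottom cannot give check or reach file $0$ in one move.
The BC of the pause gadget has a soldier between itself and file $0$.
The horse $g$ has both vertical legs blocked.
The named elephants move on even rows, while $P,V,U,Q$ are on odd rows.
\end{proof}

\begin{lemma}\label{claim}
Suppose Red is to move in a regular position, no claim has been made, the word has length at least three, and some clause is false.
Then Red wins.
\end{lemma}
\begin{proof}
Red threatens mate on every move, and Black never has a check.
She moves the RH to $(-4,12)$, and Black must interpose $g$ or $g'$.
Then she moves the runner to the file of the false clause.
Every interposer lands on an otherwise empty row, where a tester captures it.
The tester cannot be recaptured, and it threatens to go up to row $n$ itself.
Black runs out of interposers.
No position recurs during this play.
\end{proof}

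\begin{lemma}\label{slow}
Suppose Red is to move in a regular position, $x$ is not attacked, and $z$ is at a home.
If her move is not a claim and does not create an attack on $x$ along the check file, then Black mates in two moves.
\end{lemma}
\begin{proof}
We first show that neither this move nor Red's next move can give check.
Her horses and soldiers are too far from BG, and she cannot prepare a discovered check in one move.
Four possibilities remain.

(1) The rook captures on $(-3,n)$.
Only a claim opens its file.

(2) A cannon reaches row $n$ to the left of BG.
No cannon can capture a soldier of row $n-1$ in one move, so it must first reach an empty clause file.
For the runner this is a claim.
Testers leave file $4$ to the left only by capturing, and the interposers that have landed are shielded from them.
The rows of $P,V,U,Q$ are closed on the left by soldiers, with nothing behind these to capture.

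(3) A cannon captures $x$.
The check file is excluded by assumption, and no second cannon can reach row $n$ on the right in one move.

(4) A cannon reaches file $-2$ at or above the target.
The points above the target lie between two stacks of soldiers, and no cannon gets into or between these stacks in one move.
Row $n-5$ contains no screen.
Along file $-2$, two pieces separate $Q$ from the target.
A cannon can get above the soldier in front of $Q$ only by capturing $z$, and then it has no screen.

Now Black plays $(4,4)$--$(3,4)$ and then $(3,4)$--$(3,3)$, checking over $(1,3)$.
Red has two moves before this check and one after it.
The soldiers on files $\pm1$ in rows 1 to 3 cannot move in that time.
Nothing passes rows 5 and 6 except along the check file, and a cannon arriving at $(0,4)$ has no sideways move or capture.
The RC at $(0,1)$ can go to $(0,2)$ and capture one BC of row 2.
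But it then cannot parry the check, and the other BC still guards $(0,2)$.
So the check is mate.
\end{proof}

\subsection{Strategy of Red}

\begin{proposition}\label{negative}
If the framework instance is negative, Black has no forced win.
\end{proposition}
\begin{proof}
Red follows a framework strategy that prevents Black from winning.
A \emph{step} begins whenever the word is empty.
Then $x$ is attacked, so by Lemma \ref{defence} Black must check by moving an elephant onto the check file.
It is not $d$ or $e$, which are blocked.
Red parries
\begin{itemize}
\item with $P$, if the elephant is $L$ or $R$;
\item with $U$, if it is $z$, $m$, or the bit of an entry station;
\item with $V$ otherwise.
\end{itemize}
Except in the case of $z$, the cannon is below the elephant and attacks $x$.
Black must withdraw the elephant with check, or add a second elephant above the cannon.
In the case of $z$, Red's move chases nothing, and we call it a \emph{reset move}.
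Black must then withdraw $z$ because of $Q$.

Suppose Black withdraws the elephant to the home it came from.
Then Red returns her cannon to the stop it came from.
Suppose instead that he flips a bit and reaches a legal state.
Then she withdraws her cannon as follows.
\begin{itemize}
\item $V$ goes right if $L=1$, and left if $R=1$.
In a stem it blocks the arm that Red does not want.
In a tail it blocks the bit of that arm.
At a hub it goes left.
\item After a flip of $z$, $U$ returns to its previous stop.
After a flip of an entry bit it goes to the near stop, with one exception.
If the framework edge now being taken ends the framework game, $U$ goes to the stop where it stood when the hub at the end of that edge was last left.
\end{itemize}
Thus $V$ stays on the right stop during every step with $L$, and on the left stop during every step with $R$.
So these elephants can withdraw only to their homes.
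Moreover, Black cannot reach a trap, enter the unwanted arm, or walk back along a tail and through its lock.

A \emph{pause} arises if Black starts a step with $b$ at a pause hub and then adds $m$.
Red inserts $U$, giving the word $VbUm$.
If Black withdraws $m$, she withdraws $U$ to the far stop.
Black may repeat these moves any number of times, and he ends the pause by withdrawing $b$.
In any segment within a pause, all Red's moves chase $x$ and all Black's moves chase the bait.
So the levels are equal.

Here are Black's remaining options.

(1) \emph{He adds an elephant in any other way, possibly during a pause.}
The word then has length at least three.
The elephants $L$ and $R$ are not both in it.
Indeed, if one of them starts a step, the other is on home $0$ and blocked by $V$.
In all other steps $R$ would be below Red's cannon and would not parry.
Hence, if the word contains a bit, the clause (C2) of that bit is false.
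If it contains $w$ and no bit, a clause (C4) is false.
Otherwise it is $Vbm$ away from a pause hub, and a clause (C3) is false.
Red wins by Lemma \ref{claim}.

(2) \emph{He flips a bit and reaches an illegal state.}
Red parries the check with a second cannon, which creates an attack on $x$.
Black must insert an elephant between the two cannons.
If it is $L$ or $R$, its clause (C2) is false.
Otherwise the false clause (C1) remains false.
Red wins by Lemma \ref{claim}.

(3) \emph{He returns an elephant to the same home without a pause, or starts two consecutive steps with the same elephant.}
In the first case the position at the start of the step recurs.
In the second case the position from which he last withdrew the elephant recurs, since Red's choice of cannon depends only on the elephant.
All his moves in the segment are checks, so he loses.

Apart from these options, Black walks in the state graph and can turn back only right after a pause.
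If he enters a tail backwards, he comes to a dead end.
Otherwise he plays the framework game against Red's strategy.

It remains to show that Red never loses by repetition.
She gives no check before mate.
So a segment that she loses contains no reset move and at least one quiet move.
The positions arising in (1) and (2), or after a move that allows mate, are new.
Every other position determines the current state, or the two states between which a bit is passing.
Consider the walk since the last reset move, or since the start if there has been none.

First suppose that the walk has not returned to any state, and let $\alpha$ be the state in which the current step began.
A recurring position must then come from the step into $\alpha$ or from a later move.
If there has been no pause at $\alpha$, the segment has no quiet move.
If there has been one, then $U$ was on the near stop from the step into $\alpha$ until the pause.
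It does not return there at $\alpha$, so those positions do not recur.
Segments within the pause have equal levels.
After the pause, the first of its positions that Black can reach again is the one with word $Vb$ and $U$ far, or a later one.
These last occurred after his last quiet move.

The walk can return to a state in only two ways, since every stem is entered from its hub.

One way is that Black pauses and goes back into the tail by which he came.
He traversed this tail with $U$ near, and now $U$ is far or on the check file.
So no position from before the pause recurs, and Black ends in (1), (2) or (3).

The other way is that the walk returns to a hub.
With no reset edge in between, this ends the framework game.
Whenever the framework game ends at a hub, Black has lost it, so there has been no pause since that hub was left.
Red has put $U$ and $V$ on the stops they had then.
So, at the latest, the position from which the hub was left recurs.
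The segment has no quiet move, and Black loses.
\end{proof}

\subsection{Strategy of Black}

\begin{proposition}\label{positive}
If the framework instance is positive, Black has a forced win.
\end{proposition}
\begin{proof}
Black follows a framework strategy that wins at a Red vertex.
He walks forward in the state graph, flipping each bit by two checks.
At a centre he takes the arm that $V$ does not block, and he regards this as Red's choice.
He leaves the walk for a trap in three situations.
At a lock where $V$ blocks the bit he needs, he flips the other one of $L,R$.
At a non-pause hub with $V$ on the right, he flips $L$.
At a non-pause hub with $U$ far, he flips $h$.

Red can parry the first check of a flip only by inserting $P$, $V$ or $U$.
Unless the elephant is $z$, Lemma \ref{slow} forces her to insert a cannon below it.
Black can then complete the flip.
She parries the second check either by withdrawing her cannon to a stop, or by inserting a second cannon.
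We call the latter a \emph{challenge}.

If his framework strategy pauses and Red has not challenged during this stay at the hub, Black checks with $b$ and then adds $m$.
In a trap he checks with $w$ and then adds $b$.
This gives the word $Abm$ or $Awb$, where $A$ stands for $P$ or $V$.
He meets the challenge $PV$ by inserting $d$, and the challenge $AU$ by inserting $b$.
From there he uses the following table.
It lists all Red moves that create an attack on $x$.

\begin{center}
\begin{tabular}{lll}
\toprule
Word, Red to move & After Red's move & After Black's reply\\
\midrule
$PdV$ & $Pd$ & $Pdb$\\
$PdV$ & $PdVU$ & $PdVbU$\\
$Pdb$ or $PdVbU$ & $PdVb$ & $PdV$\\
\midrule
$Abm$ & $AbUm$ & $AbU$\\
$AbU$ & $Ab$ & $A$ if no claim has been made, else $Aeb$\\
$Aeb$ or $Awb$ & none & \\
\bottomrule
\end{tabular}
\end{center}

To check the list, recall that the last piece but one must be an RC.
A capture along the check file puts the capturing cannon last in each of these words.
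No tester stands on a row where $d,e,w,b$ or $m$ enters the check file.

All clauses are true in these positions, so Black can answer every claim.
At a pause hub he answers (C3) with the literal $\pi_s=0$.
Then no literal used in an answer becomes false later, and the positions remain regular.
Red has only finitely many claims, and any move outside the claims and the table loses by Lemma \ref{slow}.
Such a move, like a claim, leads to a new position.

Consequently Black wins from $Aeb$ and from $Awb$.
He also wins from $PdV$.
There play stays in the first three rows of the table, so some position recurs.
In the segment Red always chases $x$, while Black moves only $b$, which neither checks nor chases.
In the remaining case the word returns to $A$, with the state unchanged and no claim made, and the walk goes on.
If Red challenges again and again, a position recurs and she loses with level 1 against level 0.

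Next we show that Black never loses by repetition.
If all his moves in a segment are quiet, all Red's moves in it chase $x$, so his level does not exceed hers.
If he has both quiet moves and checks, his level is 0.
Suppose all his moves are checks.
The segment does not lie within one stay at a state, because he never checks by inserting $b$ after a challenge or pause in the same stay.
So the walk has returned to a state or an edge without a quiet move.
Stems are entered only from hubs, and every framework pause comes with a quiet move.
Hence the token has returned to a vertex with no pause since leaving it.
This contradicts the choice of his strategy.

Finally, suppose the token returns to a Red vertex with a pause and no reset edge since it last left.
Black left that hub with the word empty, $V$ left and $U$ near.
When the word is empty again, either he can enter a trap or this position recurs.
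In the segment $z$ has not moved, so every Red move chases $x$.
Black has made both checks and quiet moves.
Red loses with level 1 against level 0.
\end{proof}

\begin{theorem}
Under the conditional no-repeat rule, with no move limit, deciding whether a given player has a forced win from an arbitrary position of $n\times n$ Xiangqi with $3\times3$ palaces is 2EXPTIME-complete.
\end{theorem}
\begin{proof}
Hardness follows from Propositions \ref{framework}, \ref{negative} and \ref{positive}.

For membership, keep a record for every position that has occurred.
For each player, it says whether all his moves since the last occurrence were checks, and where the pieces chased by all those moves now stand.
The records can be updated after each move, and they determine every verdict.
There are $2^{O(n^2)}$ positions, and each record has polynomial length.
So Xiangqi becomes a reachability game on $2^{2^{O(n^2)}}$ vertices, which is solved in time polynomial in that number.
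\end{proof}

\textbf{Remarks.}
The chase rule is essential.
If only perpetual check is banned, so that level 1 is abolished, the problem is in EXPTIME.
To see this, consider the game on positions in which a Red non-check has priority 3, a Black non-check has priority 2, and a check has priority 1.
A player with no move loses, and Black wins an infinite play if the largest priority seen infinitely often is 2.
This parity game is solvable in exponential time, and its winner has a positional strategy \cite{ej}.
If Black wins it, every closed walk consistent with his strategy has largest priority 2, so Red loses by the first repetition.
If Red wins it, no closed walk consistent with her strategy has largest priority 2, so she never loses.

It also matters that play continues after a blameless repetition.
If the game stops once some position has occurred a fixed number of times, plays have at most exponential length, and the problem is in EXPSPACE.

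\section{Conclusion}

We gave a framework of polynomial size that uses the history of a play as an exponentially large, rewritable memory.
With it we proved that Xiangqi is 2EXPTIME-complete when perpetual check and perpetual chase lose at the first repetition, other repetitions are free, and there is no move limit.

Our memory gadget depends on the first repetition being decisive.
We do not know the complexity when an offence is punished only at the third occurrence of a position and blameless repetitions remain free.
We also leave open whether the theorem holds for positions reachable from a natural initial setup.

\end{document}
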